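# Universal Readouts Can Be Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are often composed with a fixed readout map, and conditions are known under which the composite model remains a universal approximator. We ask whether a readout that preserves universality must also preserve approximation rates. For readouts that are themselves ReLU networks, we settle this for every input dimension $d$ and output dimension $k$. If $d=1$ or $d\ge k$, every universal readout retains the optimal rate $N^{-2/d}$ for Lipschitz targets, where $N$ is the size of the trainable network. If $2\le d<k$, no computable rate survives: there is one $C^\infty$ target such that, for every computable $r(N)\downarrow0$, some fixed universal readout approximates it with error at least $r(N)$ for all large $N$. The word "computable" cannot be removed. The same dimensions govern verification. Universality of a readout is decidable for $d=1$, recursively enumerable for $d\ge k$, and $\Pi^0_2$-complete for $2\le d<k$.

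## 1 Introduction

Many learning models end in a map that is not trained, such as a link function, a parameterization of the output space, or a pre-trained decoder. Kratsios and Bilokopytov [7] studied when the models $\rho\circ f\circ\phi$, with a fixed feature map $\phi$ and a fixed readout $\rho$, are dense among continuous functions. Their condition on $\phi$ is injectivity. Their sufficient condition on $\rho$ requires a continuous section or a covering projection. The quantitative theory of Kratsios and Papon [8] also works with readouts that have continuous right inverses.

Density itself asks for less. A target with $d$ inputs explores only a $d$-parameter family of outputs, so when there are more outputs than inputs, a universal readout need not be invertible even approximately. This leads to our question: *"If a fixed readout preserves universal approximation, does it also preserve approximation rates?"*

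We take $\rho:\mathbb R^n\to\mathbb R^k$ to be a ReLU network. It is therefore Lipschitz and has finitely many linear pieces. For targets on $[0,1]^d$, the answer is yes if $d=1$ or $d\ge k$, and no in all other dimensions.

### Implication: Density Does Not Yield a Rate

Without a readout, networks of size $N$ approximate Lipschitz functions at rate $N^{-2/d}$ [17]. We construct fixed universal readouts $\mathbb R^{16}\to\mathbb R^3$ behind which one smooth function of two variables is approximated more slowly than $1/\log\log N$, or than any other prescribed computable rate. In lethargy theorems of Bernstein type, the target is chosen after the rate and becomes correspondingly rough. Here the target is smooth and chosen once, and the trainable network may have any depth and arbitrary real weights.

### Implication: Universality Cannot Always Be Certified

Injectivity of a ReLU layer is coNP-complete [4], and surjectivity of a ReLU network is $\Pi_2^P$-complete [10]. We show that for $2\le d<k$, universality of a readout is complete for the second level of the *arithmetical* hierarchy. Hence no sound, mechanically checkable system of sufficient conditions covers all universal readouts. In all other dimensions we give such a system.

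### Implication: Non-Euclidean Networks and Classifiers

The lower bound passes through the feature and readout maps used in [7] for Cartan–Hadamard manifolds and soft classification. It also holds for any trainable architecture when complexity is measured by the Lipschitz norm.

Transferring unsolvable group problems to topology is classical; see [2] for the extension problem and its history. Nabutovsky [11] and Freedman and Krushkal [3] derive geometric lower bounds from undecidability, and Sapir, Birget and Rips [14] realize running times as isoperimetric functions of groups. We use these ideas, together with Higman's embedding theorem [6] and a standard use of the recursion theorem. The new ingredient is a finite polyhedron through which *every* $d$-parameter map can be approximately lifted, although some lifts must solve hard conjugacy problems.

Section 2 gives the background, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

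## 2 Background

### 2.1 Networks and Readouts

Write $|\cdot|$ for the maximum norm, $X=[0,1]^d$, $\|g\|=\max_X|g|$, and $\omega_g$ for the modulus of continuity of $g$.

A *network* is a directed acyclic graph in which each unit computes an affine function of earlier units, optionally followed by $t\mapsto t_+=\max\{t,0\}$. Its *size* is the number of connections and computation units. It is *rational* if its parameters are. Networks compute exactly the continuous piecewise linear (PL) maps with finitely many pieces, and on $\mathbb R^n$, $\lceil\log_2(n+1)\rceil$ hidden layers suffice [1]. For rational data this representation is computable.

A *readout* is a network $\rho:\mathbb R^n\to\mathbb R^k$.

**Definition 2.1 (Universal Readout).** The readout $\rho$ is *$d$-universal* if $\{\rho\circ f:f\in C(X,\mathbb R^n)\}$ is dense in $C(X,\mathbb R^k)$. Its error on a target $g$ is
$$\operatorname{err}_\rho(g,N)=\inf\{\|\rho\circ f-g\|: f \text{ is a network of size at most } N\}.$$

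By rescaling and Tietze's theorem, a $d$-universal readout has the same density property on every compact subset of $\mathbb R^d$. In the notation of [7], $d$-universality says that $\mathcal F_{\rho,\mathrm{id}}$ is dense in $C(\mathbb R^d,\mathbb R^k)$ whenever $\mathcal F$ is dense in $C(\mathbb R^d,\mathbb R^n)$.

Our benchmark is Yarotsky's theorem [17, Theorems 1 and 2]. There is $C=C(d,k)$ such that
$$\operatorname{err}_{\mathrm{id}}(g,CN)\le C\,\omega_g(N^{-2/d})\qquad\text{for all } g\in C(X,\mathbb R^k),\ N\ge1,\tag{1}$$
and the exponent is optimal.

### 2.2 Computability

A *computable rate* is a computable non-increasing sequence of positive rationals tending to $0$. Let $(W_e)_{e\in\mathbb N}$ be the standard list of recursively enumerable (r.e.) subsets of $\mathbb N^+$. We use the following facts.

- The set $\{e:W_e=\mathbb N^+\}$ is $\Pi_2^0$-complete, so it is not r.e. [15].
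- *Recursion theorem.* For every decidable predicate $\mathsf P(e,j)$ there is $e$ with $W_e=\{j:\mathsf P(e,j)\}$ [15].
- *Tarski's theorem.* The first-order theory of the ordered field $\mathbb R$ is decidable [16].

### 2.3 Groups and Polyhedra

Higman's theorem [6] states that every finitely generated group with an r.e. set of defining relations embeds in a finitely presented group. Every finitely presented group is the fundamental group of a finite connected $2$-complex, which can be realized in $[0,1]^5$ with rational vertices. We also use basic facts about HNN extensions [9], triangulations [13], simplicial approximation and the Brouwer degree.

## 3 Main Results

**Theorem 3.1 (Slow Universal Readouts).** *Let $2\le d<k$ and $n=d+k+11$. There is $g_\star\in C^\infty(\mathbb R^d,\mathbb R^k)$ with the following property. For every computable rate $r$, there is a rational, positively homogeneous, $d$-universal readout $\rho:\mathbb R^n\to\mathbb R^k$ such that*
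$$\operatorname{err}_\rho(g_\star,N)\ge r(N)\qquad\text{for all sufficiently large }N.$$

The restriction on $r$ is necessary.

**Proposition 3.2 (Computability is Sharp).** *Let $\rho$ be a rational $d$-universal readout and let $B\in\mathbb N^+$. There is a computable rate $r$ such that, for all sufficiently large $N$, every $B$-Lipschitz $g$ with $\|g\|\le B$ satisfies $\operatorname{err}_\rho(g,N)\le r(N)$.*

So is the restriction on the dimensions.

**Theorem 3.3 (The Dimensions are Sharp).** *Let $\rho:\mathbb R^n\to\mathbb R^k$ be a readout. There is $C=C(\rho)$ such that the following hold for all continuous $g$ and all $N\ge 1$.*

*(i) If $\rho$ is $k$-universal, then in every input dimension*
$$\operatorname{err}_\rho(g,N+C)\le\operatorname{err}_{\mathrm{id}}(g,N).$$
*In particular, this holds if $\rho$ is $d$-universal for some $d\ge k$.*

*(ii) If $d=1$ and $\rho$ is $1$-universal, then $\operatorname{err}_\rho(g,CN)\le C\,\omega_g(N^{-2})$.*

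By (i) and (1), the readouts of Theorem 3.1 are not $k$-universal when $r$ decays more slowly than every power. In particular, they have no continuous section.

### 3.1 Verifying a Readout

**Theorem 3.4 (Recognizing Universal Readouts).** *Fix $d,k\ge1$. The set of rational $d$-universal readouts with $k$ outputs is decidable if $d=1$, r.e. if $d\ge k$, and $\Pi^0_2$-complete if $2\le d<k$.*

**Corollary 3.5 (Dichotomy).** *For readouts with $k$ outputs, the following are equivalent:*

*(a) $d=1$ or $d\ge k$.*

*(b) $\operatorname{err}_\rho(g,N)=O(N^{-2/d})$ for every $d$-universal $\rho$ and every Lipschitz $g$.*

*(c) There is a computable rate $r$ with $\operatorname{err}_\rho(g,N)=O(r(N))$ for every $d$-universal $\rho$ and every smooth $g$.*

*(d) The rational $d$-universal readouts form an r.e. set.*

### 3.2 Other Architectures and Geometries

**Corollary 3.6 (Arbitrary Architectures).** *Let $2\le d<k$ and let $r$ be a computable rate. There is a $d$-universal readout $\rho$ such that, for all large $N$, every $N$-Lipschitz map $f$ with $\|f\|\le N$ satisfies $\|\rho\circ f-g_\star\|\ge r(N)$.*

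**Corollary 3.7 (Non-Euclidean Version).** *Let $2\le d<k$. Let $\phi:\mathcal X\to\mathbb R^d$ and $\psi:\mathbb R^k\to\mathcal Y$ be homeomorphisms, with $\mathcal Y$ metric and $\psi^{-1}$ locally Lipschitz. For every computable rate $r$ there is a readout $\rho$ such that:*

*(i) the models $\psi\circ\rho\circ f\circ\phi$, with $f$ a network, are dense in $C(\mathcal X,\mathcal Y)$ for uniform convergence on compacts;*

*(ii) for all large $N$, those with $f$ of size at most $N$ have uniform distance at least $r(N)$ from $\psi\circ g_\star\circ\phi$ on $\phi^{-1}(X)$.*

Corollary 3.7 applies to $\phi=\operatorname{Log}_p$ and $\psi=\operatorname{Exp}_q$ on Cartan–Hadamard manifolds, and hence to hyperbolic networks [5] with frozen final layers. It also applies to soft classifiers, with $\psi$ the componentwise logistic map onto $(0,1)^k$.

## 4 Conclusion

Universality of a ReLU readout implies the usual approximation rate exactly when $d=1$ or $d\ge k$. In the remaining dimensions, a quantitative theorem needs a hypothesis beyond density, and density has no complete system of certificates.

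Our slow readouts are engineered, and we make no claim about random or trained ones. The lower bound concerns the uniform norm and a target that is smooth but not analytic. We do not know whether it persists for readouts with one hidden layer.

## Appendix: Proofs

Sections A.1–A.3 assume $2\le d<k$ and prove Theorem 3.1. Section A.4 proves Theorem 3.3, and Section A.5 proves the remaining statements.

### A.1 A Group with Hard Conjugacies

**Lemma A.1.** *There are a finitely presented group $G$ and an algorithm that, given $e$, outputs words $a_1,a_2,b_1,b_2$ in its generators with the following properties. Put $p_m=a_1^ma_2^{-m}$ and $q_m=b_1^mb_2^{-m}$.*

*(a) If $\{1,\dots,j\}\subseteq W_e$, then some $t\in G$ satisfies $t^{-1}p_mt=q_m$ for all $1\le m\le j$.*

*(b) If $j\notin W_e$, then $p_j$ and $q_j$ are not conjugate in $G$.*

Steps 2 and 3 below are the classical constructions of [9, Chapter IV]. We check that they are Frattini embeddings, meaning that they create no new conjugacies (compare [12]).

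*Proof.* We use the following observation three times.

$(*)$ Let $H^*$ be an HNN extension of $H$, possibly with many stable letters. Suppose $h\in H$ is not conjugate in $H$ into an associated subgroup. Then every element of $H^*$ that conjugates $h$ into $H$ belongs to $H$.

Indeed, $h$ fixes the base vertex of the Bass–Serre tree and no adjacent edge, so it fixes no other vertex.

*Step 1.* Let $\Phi$ be free on four letters $a_1,a_2,b_1,b_2$ for each $e$. Form an HNN extension $\Delta$ of $\Phi$ with one stable letter $t_{e,j}$ for each pair $(e,j)$. If $\{1,\dots,j\}\subseteq W_e$, impose $t_{e,j}^{-1}p_mt_{e,j}=q_m$ for $m\le j$. Otherwise impose no relation on $t_{e,j}$. The required subgroup isomorphisms are induced by $a_i\mapsto b_i$. The relations are r.e., and (a) holds in $\Delta$.

The elements $p_1,\dots,p_i$ generate the fundamental group of the folded graph with vertices $0,\dots,i$ and two edges, labelled $a_1$ and $a_2$, from each vertex to the next. A cyclically reduced word that is conjugate into this subgroup labels a closed path in the graph. For $i<j$ the word $p_j$ does not, since no path is labelled $a_1^j$.

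If $j\notin W_e$, every associated subgroup involving these letters $a_1,a_2$ has $i<j$. So $p_j$ is not conjugate into any associated subgroup. Since $p_j$ and $q_j$ are not conjugate in $\Phi$, $(*)$ gives (b) in $\Delta$.

*Step 2.* List the generators of $\Delta$ as $g_1,g_2,\dots$, and put $g_0=1$. Let $\Gamma$ be the HNN extension of $\Delta*F(x,y)$ with relations
$$s^{-1}(y^{-i}xy^i)s=g_i\,x^{-i}yx^i\qquad(i\ge0).$$
The retraction onto $F(x,y)$ is injective on both associated subgroups and kills $\Delta$. Thus $(*)$ applies to every nontrivial element of $\Delta$, and no new conjugacies arise in $\Delta$. The group $\Gamma$ is generated by $x,y,s$ and has r.e. relations, and each $g_i$ is a computable word in these generators.

*Step 3.* Write $\Gamma=F/R$ with $F$ free of finite rank, and let $L=F*_RF'$ be the double of $F$ along $R$. By Higman's theorem, $L$ embeds in a finitely presented group $M$. Let $\varpi:L\to\Gamma$ be the quotient map on $F$ and trivial on $F'$. Put
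$$G=\langle M\times\Gamma,\ z\mid z^{-1}(l,1)z=(l,\varpi(l)),\ l\in L\rangle.$$

This group is finitely presented. It suffices to keep the relations of $M$, the commutation of the generators of $M$ with those of $\Gamma$, and the displayed relations for the generators of $L$. Indeed, for $w\in R$ the equality $w=w'$ holds in $M$, and conjugating it by $z$ yields the relation $w=1$ in the generators of $\Gamma$.

The projection onto $M$ is injective on both associated subgroups and kills $\Gamma$. By $(*)$, no new conjugacies arise in $\Gamma$. ∎

### A.2 The Readouts

We first build a polyhedron over the $d$-sphere $S=\{u\in\mathbb R^{d+1}:|u|=1\}$. A lift through it carries a vector field with a source at one point of $S$. The source forces certain curves to cross the domain, and along these curves the lift must read words in $G$.

**Fixed data.** Write $\bar u$ for the first $d$ coordinates of $u$, and put
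$$o=(0,\dots,0,-1),\qquad D=[-\tfrac14,\tfrac14]^d\times\{-1\},\qquad U=(\tfrac12,1)^d\times\{1\}.$$
Let $\chi:[-1,1]\to[-1,1]$ be the continuous odd function that is $0$ on $[0,\frac14]$, affine on $[\frac14,\frac12]$, and the identity on $[\frac12,1]$. Let $c:S\to S$ apply $\chi$ to each coordinate. Then $c(D)=\{o\}$, $c^{-1}(U)=U$, and $c$ is the identity on $U$.

Since $d\ge2$, we can fix a rational polyhedron $P\subset U$ with a rational PL homeomorphism $P\cong(\mathbb R/\mathbb Z)\times[-1,1]^{d-1}$. Let $\theta:P\to\mathbb R/\mathbb Z$ be the first coordinate. Let $\ell:\mathbb R/\mathbb Z\to\operatorname{Int}P$ be the core circle, so that $\theta\circ\ell=\mathrm{id}$. Interiors of subsets of $S$ are taken in $S$.

Fix a finite connected rational complex $K\subset[0,1]^5$ with $\pi_1(K,*)=G$.

**The polyhedron.** Given $e$, compute rational PL loops $\alpha_i,\beta_i:\mathbb R/\mathbb Z\to K$ that represent $a_i,b_i$ and equal $*$ on $[-\frac14,\frac14]$. Let $E_e$ consist of the points
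$$(u,v,\kappa_1,\kappa_2)\in S\times[-1,1]^d\times[0,1]^5\times[0,1]^5$$
that satisfy both of the following.

**(E1)** Either $u\in D$ and $v=4\bar u$, or $u\notin\operatorname{Int}D$ and $|v|=1$.

**(E2)** If $u\in\operatorname{Int}P$, then $\kappa_1,\kappa_2\in K$ and, for $i=1,2$,
$$\begin{aligned}
v_1>\tfrac12&\ \Rightarrow\ \kappa_i=\alpha_i(\theta(u)),\\
v_1<-\tfrac12&\ \Rightarrow\ \kappa_i=\beta_i(\theta(u)),\\
\theta(u)\in(-\tfrac14,\tfrac14)&\ \Rightarrow\ \kappa_1=\kappa_2.
\end{aligned}$$

Condition (E1) is closed. In (E2), every hypothesis is open and every conclusion is closed. Hence $E_e$ is a compact rational polyhedron, computable from $e$. Define $\pi:E_e\to S$ by $\pi(u,v,\kappa_1,\kappa_2)=c(u)$.

**Lemma A.2.** *If $W_e=\mathbb N^+$, then every continuous $g:X\to S$ is a uniform limit of maps $\pi\circ F$ with $F:X\to E_e$ continuous.*

*Proof.* Triangulate $S$ finely, with $o$ interior to a $d$-simplex. By simplicial approximation we may assume that $g$ is simplicial. Then $g^{-1}(o)$ consists of finitely many interior points $x_l$ of $X$, and near each of them $g$ is affine and injective.

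*Tubes.* Join each $x_l$ to $\partial X$ by a segment $I_l$, using one generic direction so that the segments are disjoint. Put $X_P=g^{-1}(P)$.

A circle-valued map on a closed subset of a segment extends to the segment, so $\theta\circ g$ has a continuous real lift on $X_P\cap I_l$. This lift extends to a neighbourhood in $X_P$: extend it by Tietze's theorem, and correct the extension by its difference from $\theta\circ g$, which is small near $X_P\cap I_l$.

Let $T_l\subset\mathbb R^d$ be closed Euclidean neighbourhoods of the $I_l$ of sufficiently small radius. They are disjoint convex bodies, and $\theta\circ g$ has a continuous real lift $\vartheta$ on $X_P\cap\bigcup T_l$. After adding an integer, $\vartheta$ takes values in $[0,j]$ for some $j\in\mathbb N^+$.

*The map $u$.* For $0<\eta<\frac14$, consider the odd homeomorphism of $[-1,1]$ that maps $[0,\eta]$ affinely onto $[0,\frac14]$, maps $[\eta,\frac12]$ affinely onto $[\frac14,\frac12]$, and fixes $[\frac12,1]$ pointwise. Apply it to each coordinate of $g$ to obtain $u:X\to S$. Then
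$$\|c\circ u-g\|\le\eta,\qquad u^{-1}(P)=X_P,\qquad u=g\text{ on }X_P.$$
For small $\eta$, the set $u^{-1}(D)$ is a union of parallelepipeds $B_l\ni x_l$, each contained in the interior of $T_l\cap X$.

*The map $v$.* Put $v=4\bar u$ on each $B_l$, so that $|v|=1$ on $\partial B_l$. Put $v=(1,0,\dots,0)$ on $X\setminus\bigcup\operatorname{Int}T_l$.

The shell $T_l\setminus\operatorname{Int}B_l$ is homeomorphic to $S^{d-1}\times[0,1]$, and $\partial T_l$ contains a small open disc outside $X$. Since $d\ge2$, every map between $(d-1)$-spheres is homotopic to one that takes a prescribed constant value outside such a disc. Hence $v$ extends over each shell with $|v|=1$. Restricting to $X$, we obtain (E1).

*The maps $\kappa_i$.* Glue two copies of $[0,j]$ along $J=\{t\in[0,j]:\operatorname{dist}(t,\mathbb Z)\le\frac14\}$. The pairs $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ define two maps from the resulting graph to $K$.

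The fundamental group of the graph is generated by the loops that go from $0$ to $m$ in the first copy and return in the second, for $1\le m\le j$. The two maps send these loops to $p_m$ and $q_m$ respectively. By Lemma A.1(a) the induced homomorphisms are conjugate. Since the domain is a graph, the maps are freely homotopic. Thus there are continuous $H_i:[0,j]\times[0,1]\to K$ with
$$H_i(\cdot,0)=\alpha_i,\qquad H_i(\cdot,1)=\beta_i,\qquad H_1=H_2\text{ on }J\times[0,1].$$
On $X_P$ define
$$\kappa_i=\begin{cases}H_i\big(\vartheta,\ \min\{1,(\tfrac12-v_1)_+\}\big)&\text{in }\bigcup T_l,\\ \alpha_i(\theta\circ g)&\text{outside }\bigcup\operatorname{Int}T_l.\end{cases}$$
The formulas agree on their overlap, where $v_1=1$. Extend $\kappa_i$ to a map $X\to[0,1]^5$ by Tietze's theorem. Then (E2) holds, and $F=(u,v,\kappa_1,\kappa_2)$ satisfies $\|\pi\circ F-g\|\le\eta$. ∎

**The hard map.** Define $\gamma:\mathbb R^d\to S$ as follows. On $[-1,1]^d$ it is a fixed rational PL map of degree one that sends the boundary to $\ell(0)$. For $|x|\ge1$, put $\gamma(x)=\ell(|x|\bmod1)$. Then $\gamma$ is Lipschitz, and its restriction to $X_j=[-j-1,j+1]^d$ is a rational PL map computable from $j$.

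Fix a rational $\delta\in(0,\frac12)$ such that, for every $t$, each $u\in S$ with $|u-\ell(t)|\le2\delta$ lies in $\operatorname{Int}P$ and has $\theta(u)$ within $\frac18$ of $t$. Neither $\gamma$ nor $\delta$ depends on $e$.

**Lemma A.3.** *If $j\notin W_e$, then no continuous $F:X_j\to E_e$ satisfies $|\pi\circ F-\gamma|\le2\delta$ on $X_j$.*

*Proof.* Suppose $F=(u,v,\kappa_1,\kappa_2)$ does, and consider the shell $A=\{1\le|x|\le j+1\}$. On $A$ we have $c(u)\in\operatorname{Int}P\subset U$, so $u=c(u)\in\operatorname{Int}P$. Therefore $|v|=1$ on $A$, both $\kappa_i$ map $A$ into $K$, and $\theta(u(x))$ has a continuous real lift within $\frac18$ of $|x|$. In particular, $\kappa_1=\kappa_2$ on both boundary spheres of $A$.

On $[-1,1]^d$, deform $u$ linearly to $c\circ u$. Then deform $c\circ u$ to $\gamma$ by the normalized straight-line homotopy. Throughout, the boundary stays in the facet $u_{d+1}=1$, so $u$ has degree $\pm1$ over $o$. By (E1), $v^{-1}(0)=u^{-1}(o)$, and $v=4\bar u$ on a neighbourhood of this set. By excision, $v$ has degree $\pm1$ over $0$. Hence $v$ maps the inner boundary sphere of $A$ to $\partial[-1,1]^d$ with degree $\pm1$.

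Take a simplicial approximation within $\frac14$ of $v:A\to\partial[-1,1]^d$. The preimage of a generic point of the facet $v_1=1$ is a compact $1$-manifold with boundary in $\partial A$. It has an odd number of endpoints on the inner sphere, so it contains an arc $Z_+$ from the inner sphere to the outer sphere. Along $Z_+$ we have $v_1>\frac12$. In the same way we obtain an arc $Z_-$ between the two spheres along which $v_1<-\frac12$.

By (E2), $\kappa_i$ maps $Z_+$ and $Z_-$ to loops at $*$ representing $a_i^j$ and $b_i^j$ respectively.

Both boundary spheres are connected deformation retracts of $A$. We can therefore join the endpoints of the arcs by paths $\sigma$ and $\sigma'$ in the inner and outer sphere so that $Z_+\simeq\sigma Z_-\sigma'^{-1}$ in $A$, relative to the endpoints. On these paths $\kappa_1=\kappa_2$, and their images are loops at $*$ with classes $z,z'\in G$. Thus
$$a_i^j=z\,b_i^j\,z'^{-1}\qquad(i=1,2).$$
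It follows that $p_j=a_1^ja_2^{-j}=z\,q_j\,z^{-1}$, contradicting Lemma A.1(b). ∎

**Lemma A.4.** *From $e$ one can compute a rational, positively homogeneous readout $\rho_e:\mathbb R^{d+k+11}\to\mathbb R^k$ such that:*

*(a) if $W_e=\mathbb N^+$, then $\rho_e$ is $d$-universal;*

*(b) if $j\notin W_e$, then no continuous $f$ satisfies $|\rho_e\circ f-(\gamma,0)|\le\delta$ on $X_j$.*

*Proof.* It suffices to treat $k=d+1$ and then take the product with the identity on $\mathbb R^{k-d-1}$.

The set $E_e\times\{1\}$ lies in the boundary of $[-1,1]^{2d+12}$. Compute a rational triangulation of this boundary in which $E_e\times\{1\}$ is a subcomplex and $\pi$ is affine on its simplices. After one barycentric subdivision the subcomplex is full, meaning that it contains every simplex whose vertices it contains.

Let $R$ be linear on the cone over each simplex, fix the vertices of the subcomplex, and send all other vertices to $0$. By fullness, $R$ is a retraction of $\mathbb R^{2d+12}$ onto $\{\lambda(w,1):\lambda\ge0,\ w\in E_e\}$. Define
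$$\rho_e(x)=\lambda\,\pi(w)\qquad\text{when }R(x)=\lambda(w,1).$$
This map is continuous and linear on each cone, so it is computed by a rational network.

For (a), any continuous $g:X\to\mathbb R^{d+1}$ can be approximated by one that avoids $0$. Apply Lemma A.2 to $g/|g|$ and take $f=|g|\,(F,1)$.

For (b), suppose such an $f$ exists. Then $\lambda=|\rho_e\circ f|$ is within $\delta$ of $1$, so $R\circ f=\lambda(F,1)$ with $F:X_j\to E_e$ continuous. Moreover, $|\pi\circ F-\gamma|\le|1-\lambda|+\delta\le2\delta$, contradicting Lemma A.3. ∎

### A.3 Proof of Theorem 3.1

*The target.* Mollify $\gamma$ to obtain a smooth $\tilde\gamma:\mathbb R^d\to\mathbb R^{d+1}$ with $|\tilde\gamma-\gamma|\le\delta/2$ and with bounded derivatives of every order. Let $\xi$ be a smooth cutoff that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Put $w_j=2^{-j}(1,\dots,1)$ and $y_j(x)=2^{j+3}(x-w_j)$, and define
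$$g_\star(x)=\sum_{j\ge1}2^{-j^2}\,\xi(y_j(x))\,\big(\tilde\gamma((j+1)y_j(x)),\,0\big).$$
The summands have disjoint supports in $X$. The derivatives of order $m$ of the $j$th summand are $O_m\big(2^{-j^2}((j+1)2^{j+3})^m\big)$, so $g_\star$ is smooth. It depends only on $d$ and $k$.

Let $\varepsilon_j=2^{-j^2}\delta/2$ and $C_0=2(d+n)$. Suppose a network $f$ of size at most $N$ has $\|\rho_e\circ f-g_\star\|\le\varepsilon_j$. Then
$$f_j(y)=2^{j^2}f\Big(w_j+\frac{2^{-j-3}}{j+1}\,y\Big)$$
has size at most $N+C_0$. By homogeneity of $\rho_e$,
$$|\rho_e\circ f_j-(\gamma,0)|\le\delta\quad\text{on }X_j.\tag{2}$$

*The readout.* Given $r$, let $N_j=\min\{N:r(N)\le\varepsilon_{j+1}\}$. This sequence is computable, non-decreasing and unbounded. Consider the predicate
$$\mathsf P(e,j):\quad\text{no network }f_j\text{ of size at most }N_j+C_0\text{ satisfies (2)}.$$
There are finitely many architectures of that size. For each, the existence of suitable real weights is a first-order sentence with rational coefficients. So $\mathsf P$ is decidable by Tarski's theorem.

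By the recursion theorem, there is $e$ with $W_e=\{j:\mathsf P(e,j)\}$. If some $j$ were missing from $W_e$, Lemma A.4(b) would give $\mathsf P(e,j)$ and hence $j\in W_e$. Therefore $W_e=\mathbb N^+$.

It follows that $\rho=\rho_e$ is $d$-universal, by Lemma A.4(a). It also follows that $\mathsf P(e,j)$ holds for all $j$, so $\operatorname{err}_\rho(g_\star,N_j)\ge\varepsilon_j$ for all $j$.

For $N\ge N_1$, choose $j$ with $N_{j-1}\le N<N_j$. Then
$$\operatorname{err}_\rho(g_\star,N)\ge\varepsilon_j\ge r(N_{j-1})\ge r(N).\qquad∎$$

### A.4 Proof of Theorem 3.3

In this section $C$ denotes constants depending only on $\rho$.

Multiply every bias of $\rho$ by a new input $\lambda$, and append $\lambda$ as an output. This gives a positively homogeneous network $\hat\rho:\mathbb R^{n+1}\to\mathbb R^{k+1}$ with $\hat\rho(x,1)=(\rho(x),1)$. The next lemma is the conical form of the standard fact that PL maps can be made simplicial [13].

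**Lemma A.5.** *There are finite complete simplicial fans $\Sigma$ in $\mathbb R^{n+1}$ and $\Lambda$ in $\mathbb R^{k+1}$, with a chosen generator on each ray, such that:*

- *each cone of $\Lambda$ lies in $\{\lambda\ge0\}$ or in $\{\lambda\le0\}$;*
- *on each cone of $\Sigma$, the map $\hat\rho$ is linear and sends the generators to $0$ or to generators of a single cone of $\Lambda$.*

*These data are computable if $\rho$ is rational.*

*Proof.* Start with a complete fan of pointed cones on which $\hat\rho$ is linear. Choose a central hyperplane arrangement in $\mathbb R^{k+1}$, containing the coordinate hyperplanes, such that the image of each source cone is a union of cones of the arrangement. Refine the source fan by the preimages of these cones. Each source cone now maps onto a target cone.

Pick a relative interior vector in every nonzero target cone. In every nonzero source cone, pick a relative interior vector that maps to the vector picked in its image, or to $0$ if the image is $\{0\}$. The barycentric subdivisions at these vectors have the required properties. ∎

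Write $\nu$ for generators of $\Sigma$ and $\mu$ for generators of $\Lambda$. Expanding a point in the generators of a cone containing it gives
$$x=\sum_\nu x_\nu\,\nu,\qquad y=\sum_\mu y_\mu\,\mu .$$
The coordinates $x_\nu$ and $y_\mu$ are nonnegative, positively homogeneous, continuous PL functions. They satisfy $\hat\rho(x)_\mu=\sum_{\hat\rho(\nu)=\mu}x_\nu$.

The next lemma turns a lift that merely has the right positive coordinates into an accurate lift, at bounded cost.

**Lemma A.6.** *Let $\eta>0$, and let $h:X\to\mathbb R^k$ and $\varphi:X\to\mathbb R^{n+1}$ be continuous. Suppose that for all $x\in X$ and all $\mu$,*
$$(h(x),1)_\mu\ge\eta\ \Longrightarrow\ \hat\rho(\varphi(x))_\mu>0.\tag{3}$$
*Then some network $\Psi$ of size at most $C$ satisfies $\|\rho\circ\Psi(h,\varphi)-h\|\le C\eta$.*

*Proof.* Put $m_\mu=((h,1)_\mu-\eta)_+$. By (3) and compactness, there is $L$ with $m_\mu\le L\,\hat\rho(\varphi)_\mu$ on $X$ for all $\mu$. If $\nu_1,\nu_2,\dots$ are the generators mapped to $\mu$, put
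$$w_{\nu_i}=\min\Big\{m_\mu,\ L\sum_{l\le i}\varphi_{\nu_l}\Big\}-\min\Big\{m_\mu,\ L\sum_{l<i}\varphi_{\nu_l}\Big\}.$$
These numbers are nonnegative and sum to $m_\mu$, and $w_{\nu_i}$ vanishes wherever $\varphi_{\nu_i}$ does. Put $w_\nu=0$ if $\hat\rho(\nu)=0$.

The point $w=\sum w_\nu\nu$ lies in the smallest cone of $\Sigma$ containing $\varphi$. Hence $\hat\rho(w)=\sum m_\mu\mu$, which is within $C\eta$ of $(h,1)$. Write $w=(f,\lambda)$. Then $|\lambda-1|\le C\eta$, and since $\hat\rho$ is Lipschitz, $\|\rho\circ f-h\|\le C\eta$.

These formulas compute $f$ from $(h,\varphi)$ by a fixed architecture, in which $\eta$ and $L$ occur only as parameters. ∎

*Proof of (i).* Let $\Omega$ be the compact set of $y\in\mathbb R^{k+1}$ with nonnegative last coordinate and with $y_\mu\le1$ for all $\mu$. We claim that some rational network $s$ satisfies
$$y\in\Omega,\ y_\mu=1\ \Longrightarrow\ \hat\rho(s(y))_\mu>0.\tag{4}$$

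Fix $t>0$ so small that $y+(0,t)$ has positive $\mu$-coordinate whenever $y_\mu=1$. For $y\in\Omega$, write $y+(0,t)$ as a positive multiple of $(z(y),1)$. Then $z$ is continuous, and $(z(y),1)_\mu$ is bounded below by a positive constant on $\{y\in\Omega:y_\mu=1\}$.

By $k$-universality, there are continuous maps $s_0$ with $\rho\circ s_0$ arbitrarily close to the identity on $z(\Omega)$. For an accurate enough $s_0$, any sufficiently close rational network approximation $s$ of $(s_0\circ z,1)$ on $\Omega$ satisfies (4).

Now let $h$ be any network of size at most $N$, and let $\eta>0$. Put
$$y(x)=\sum_\mu\min\{(h(x),1)_\mu/\eta,\ 1\}\,\mu .$$
The generators that occur belong to one cone of $\Lambda$, which lies in $\{\lambda\ge0\}$. So the displayed coefficients are the coordinates of $y(x)$, and $y(x)\in\Omega$. By (4), $\varphi=s\circ y$ satisfies (3).

Lemma A.6 now gives a network $f$ of size at most $N+C$ with $\|\rho\circ f-h\|\le C\eta$. Let $\eta\to0$ and take the infimum over $h$. ∎

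*Proof of (ii).* For each set $\sigma$ of generators of $\Lambda$, possibly empty, put
$$V_\sigma=\{z\in\mathbb R^k:(z,1)_\mu>0\ \ \forall\mu\in\sigma\},\qquad O_\sigma=\{x\in\mathbb R^{n+1}:\hat\rho(x)_\mu>0\ \ \forall\mu\in\sigma\}.$$
These sets are open and semilinear, so they have finitely many components. Say that a word $\sigma_1\cdots\sigma_m$ is *traced in $V$* if there is a concatenation of $m$ paths whose $i$th piece lies in $V_{\sigma_i}$. Define *traced in $O$* in the same way.

If $\rho$ is $1$-universal, then
$$\text{every word traced in }V\text{ is traced in }O.\tag{5}$$
Indeed, if $g$ traces a word in $V$ and $\rho\circ f$ is close enough to $g$, then $(f,1)$ traces it in $O$. We now deduce the rate from (5) alone.

Fix a base point in every component of every $O_\sigma$. For each $\sigma$, and each ordered pair of base points lying in one component of $O_\sigma$, fix a polygonal path joining them in $O_\sigma$. This is a finite collection of paths. They have a common Lipschitz constant, and each stays at distance greater than some common $\tau>0$ from the complement of its $O_\sigma$.

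Every word traced in $O$ is traced by a concatenation of these paths. To see this, replace the $i$th breakpoint by the base point of its component of $O_{\sigma_i}\cap O_{\sigma_{i+1}}=O_{\sigma_i\cup\sigma_{i+1}}$. Treat the two endpoints likewise, using $O_{\sigma_1}$ and $O_{\sigma_m}$.

Given $g$ and $N$, divide $[0,1]$ into $m=N^2$ equal closed intervals $I_i$. Let $\sigma_i$ consist of those $\mu$ for which $(g,1)_\mu>0$ throughout $I_i$. Then $g$ traces $\sigma_1\cdots\sigma_m$ in $V$. By (5), there is a $CN^2$-Lipschitz path $\varphi_0$ such that the closed $\tau$-neighbourhood of $\varphi_0(I_i)$ lies in $O_{\sigma_i}$ for all $i$.

By (1), there are networks $h$ and $\varphi$ of size at most $CN$ with
$$\|h-g\|\le C\omega_g(N^{-2}),\qquad\|\varphi-\varphi_0\|\le\tau .$$
The coordinate functions are Lipschitz. So for a suitable constant $C'$ and every $\eta>C'\omega_g(N^{-2})$, the inequality $(h(x),1)_\mu\ge\eta$ at a point $x\in I_i$ forces $\mu\in\sigma_i$. Thus (3) holds, and Lemma A.6 gives $\operatorname{err}_\rho(g,CN)\le C\omega_g(N^{-2})$. ∎

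### A.5 Proofs of the Remaining Results

*Proof of Proposition 3.2.* For each $m$, grid interpolation computes finitely many rational networks $h$ such that every target in the class is within $1/m$ of one of them. For each such $h$, search for a rational network $f$ with $\|\rho\circ f-h\|<1/m$. The test is decidable, and the search ends by universality.

Let $M_m$ be a computable, strictly increasing upper bound on the sizes found. Put $r(N)=2/m$ for $M_m\le N<M_{m+1}$, and $r(N)=2$ for $N<M_1$. ∎

*Proof of Theorem 3.4.* Let $d=1$. The proof of Theorem 3.3(ii) shows that universality is equivalent to (5). The words traced in $V$ are recognized by a finite automaton. Its states are pairs consisting of a set $\sigma$ and a component of $V_\sigma$, and two states are adjacent when their components intersect. The same holds for $O$. Both automata are computable from a rational $\rho$, and inclusion of regular languages is decidable.

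Let $d\ge k$. The proof of Theorem 3.3(i) shows that universality is equivalent to the existence of a rational network $s$ satisfying (4). For each $s$ this condition is decidable, so the set is r.e.

Let $2\le d<k$. Universality says that for every rational network $h$ and every $m$, there is a rational network $f$ with $\|\rho\circ f-h\|<1/m$. This is a $\Pi^0_2$ condition. By Lemma A.4, $\rho_e$ is $d$-universal if and only if $W_e=\mathbb N^+$, which proves hardness. ∎

*Proof of Corollary 3.5.* Theorem 3.3 and (1) give (a)⇒(b), and (b)⇒(c) is immediate. For any computable rate $r$, the sequence $\tilde r=1/\lceil r^{-1/2}\rceil$ is a computable rate with $\tilde r/r\to\infty$. Applying Theorem 3.1 to $\tilde r$ gives (c)⇒(a). Theorem 3.4 gives (a)⇔(d). ∎

*Proof of Corollary 3.6.* By grid interpolation, there is a computable, strictly increasing $M(N)$ such that every $N$-Lipschitz $f:X\to\mathbb R^{d+k+11}$ with $\|f\|\le N$ is within $r(N)/N$ of a network of size at most $M(N)$. Apply Theorem 3.1 to a computable rate $r'$ with $r'(M(N))=2r(N)$. For large $N$,
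$$\|\rho\circ f-g_\star\|\ge2r(N)-\operatorname{Lip}(\rho)\,r(N)/N\ge r(N).\qquad∎$$

*Proof of Corollary 3.7.* Take $\rho$ from Theorem 3.1 for the rate $\tilde r$ above. Composition with homeomorphisms preserves density, which gives (i).

By compactness, there are $t,L>0$ such that $|\psi^{-1}(y)-\psi^{-1}(y')|\le L\,d_{\mathcal Y}(y,y')$ whenever $y\in\psi(g_\star(X))$ and $d_{\mathcal Y}(y,y')<t$. For large $N$, the distance in (ii) is therefore at least $\min\{t,\tilde r(N)/L\}\ge r(N)$. ∎
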